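\documentclass{article}
\usepackage{amsmath, fullpage, amssymb, amsthm, amsfonts}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\urank}{urank}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Rank and order decouple in the tensor atomic norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex methods for tensor completion use the atomic norm in place of the rank, so their guarantees rest on a comparison between the two.
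For an order $t$ tensor with CP-rank $r$ and entries in $[-1,1]$, the known bounds on the atomic norm have the form $r^{\Theta(t)}$.
We show that the rank does not have to be raised to a power that grows with the order.
The bound $O(r^{(3t-5)/2})$ of \cite{harris2023} can be replaced by $(\pi/2)^{t+o(t)}$ times a quasi-polynomial in $r$ alone, and the base $\pi/2$ is optimal.
This follows from a general inequality between the projective and injective norms of a tensor whose unfoldings have low rank, valid for all complex normed spaces.
It gives new error bounds for atomic norm minimization on arbitrary deterministic sampling patterns, with exact or Poisson observations.
The gain is asymptotic: it applies when the order exceeds a fixed power of $\log r$.
\end{abstract}

\section{Introduction}

Data indexed by many variables can rarely be measured in full.
Tensor completion estimates an $n\times\cdots\times n$ tensor $T$ of order $t$ from its entries on a set $E\subseteq[n]^t$, assuming that $T$ has small CP-rank $r$.
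The appeal of this model is that it has only $nrt$ parameters, so that rank and order do not compound each other.

The theory of convex tensor completion has not shared this feature.
Ghadermarzy, Plan, and Yilmaz \cite{ghadermarzy2019} showed that $O(n)$ random samples suffice when the rank is relaxed to the atomic norm $\|T\|_\pm$, the least total weight needed to write $T$ as a combination of rank-1 sign tensors.
The hidden constant scales with $\|T\|_\pm^2$, and they proved $\|T\|_\pm\le r^{3(t-1)/2}|T|_\infty$.
Deterministic sampling along expanders was analyzed for matrices in \cite{heiman2014} and for tensors in \cite{harris2021}.

Our starting point is the work of Harris, L\'opez, Read, and Zhu \cite{harris2023}.
They bounded the error of atomic norm minimization by $\|T\|_\pm^2$ times the normalized second eigenvalue of the sampling pattern, up to a factor depending on $t$, and sharpened the comparison with the rank to
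\begin{equation}\label{eq:old}
\|T\|_\pm\le K_G\,r^{(3t-5)/2}\,|T|_\infty ,
\end{equation}
where $K_G$ is Grothendieck's constant.
Every bound of this kind that we know treats one mode at a time and pays a power of $r$ for each.
This scaling led the authors of \cite{lopez2024} to work with a different norm.
They obtain sample sizes quadratic in $r$, for rank-constrained estimators and uniformly random samples.
Efficient recovery from a designed random pattern was achieved in \cite{luo2026}, for fixed order and under incoherence and conditioning assumptions.
These results leave open how large the atomic norm of a bounded low-rank tensor can be.

Our main result is that rank and order contribute separate factors.
The atomic norm is at most $(\pi/2)^{t+o(t)}\exp(\log^{O(1)}r)\,|T|_\infty$, and $\pi/2$ cannot be lowered.
The proof works for any norms on the modes and uses only the ranks of the unfoldings, so it also covers border rank.
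We then apply it to completion from an arbitrary mask and to Poisson regression.
Notation is collected in App.~\ref{sec:notation}.

\section{Theoretical results}
\subsection{Tensor atomic norm properties}

The \textbf{atomic norm} of a real tensor is
\[
\|T\|_\pm=\min\Big\{\sum_j|\alpha_j|\ \Big|\ T=\sum_j\alpha_jS_j\Big\},
\]
where each $S_j$ is an outer product of $t$ vectors with entries $\pm1$.
It is closely related to a classical norm.
For finite-dimensional complex normed spaces $V_1,\dots,V_t$ and $T\in V_1\otimes\cdots\otimes V_t$, the \textbf{projective} and \textbf{injective} norms are
\[
\|T\|_\wedge=\min\Big\{\sum_j\prod_{i=1}^t\|u_j^{(i)}\|\ \Big|\ T=\sum_j\bigotimes_{i=1}^tu_j^{(i)}\Big\},
\qquad
\|T\|_\vee=\max_{x_i\in V_i^*,\ \|x_i\|\le1}|T(x_1,\dots,x_t)|.
\]
For Euclidean spaces these are the nuclear and spectral norms.
For $\ell_\infty$ spaces they are a complex version of the atomic norm and the largest entry $|T|_\infty$.

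Each split of the modes into two sets arranges $T$ as a matrix, called an unfolding.
The \textbf{unfolding rank} $\urank(T)$ is the largest rank of these matrices.
It is at most the border rank, which is at most the CP-rank.
Our main inequality is the following (proof in Apps.~\ref{pf:main}--\ref{pf:prop}):

\begin{theorem}\label{thm:main}
There are absolute constants $a,c,C>0$ such that, for all finite-dimensional complex normed spaces $V_1,\dots,V_t$ and all $T\in V_1\otimes\cdots\otimes V_t$ with $\urank(T)\le r$,
\[
\|T\|_\wedge\le\Gamma(r,t)\,\|T\|_\vee,\qquad \Gamma(r,t):=\exp\big(Ct^{1-c}+C\log^ar\big).
\]
\end{theorem}

The proof gives $c=10^{-3}$ and $a=340$, and we have not tried to optimize either.
Specializing to $\ell_\infty$ determines the exponential growth rate of the atomic norm (proof in App.~\ref{pf:atomic}):

\begin{theorem}\label{thm:atomic}
Let $T\in\bigotimes_{i=1}^t\R^{n_i}$ have CP-rank, or just unfolding rank, at most $r$. Then
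\begin{equation}\label{eq:new}
\|T\|_\pm\le(\pi/2)^t\,\Gamma(r,t)\,|T|_\infty .
\end{equation}
Conversely, for every $t\ge2$ there are real order $t$ tensors $T_1,T_2$ with entries in $[-1,1]$ such that:
\begin{enumerate}
\item $\urank(T_1)\le2$, the CP-rank of $T_1$ is at most $t+1$, and $\|T_1\|_\pm\ge\frac13(\pi/2)^t$.
\item $\urank(T_2)\le2^t$ and $\|T_2\|_\pm\ge(\sqrt t/e)^t$.
\end{enumerate}
\end{theorem}

In particular, for $t+1\le r\le\exp(t^{1/400})$, the supremum of the atomic norm over tensors with CP-rank at most $r$ and entries in $[-1,1]$ is $(\pi/2)^{t+o(t)}$.
Throughout this range the rank has no effect on the growth rate, whereas \eqref{eq:old} grows like $r^{3t/2}$.
The second example shows that no bound of the form $C^tr^C$ holds in terms of the unfolding rank.

It is essential to use many unfoldings.
A random $r\times\cdots\times r$ sign tensor has rank at most $r$ in each single mode, and by a union bound its atomic norm is $\Omega(r^{(t-1)/2}/\sqrt t)$.
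So the single-mode ranks alone cannot give \eqref{eq:new}.

The proof of Theorem~\ref{thm:main} groups the modes into blocks.
If the projective norm is large, then many blocks $p$ carry a functional $b_p$ that is very small on rank-1 tensors, and yet $T$ is maximized at these functionals.
We rule this out in three steps.
\begin{enumerate}
\item We attach a complex coordinate $z_j$ to each of a few random blocks.
For every fixed value of $z$, the low rank of $T$ yields a linear relation that replaces a product of the $b_p$ by a functional of small norm.
\item Since $T$ is multilinear, each $z_j$ can be used only once.
We spend other blocks to simulate its powers, to very high accuracy.
\item An integral formula in $z$ combines the relations for all values of $z$, and shows that the value of $T$ at the $b_p$ is far from maximal.
\end{enumerate}
Several tools are borrowed from other areas.
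The first step is modeled on the Eakin--Sathaye theorem on reductions of ideals \cite{eakin1976}.
It also uses tensor scaling \cite{burgisser2018} and the swap identity behind the quantum product test \cite{harrow2013}.
The second uses a fixed point argument in the style of Nash \cite{nash1951}.
The third is modeled on the Brian\c con--Skoda theorem \cite{briancon1974} and uses a weighted integral formula of Berndtsson and Andersson \cite{berndtsson1982,andersson2003}.
We prove the versions that we need.

\subsection{Deterministic tensor completion}

We view a nonempty set $E\subseteq[n]^t$ as the edge set of a $t$-uniform, $t$-partite hypergraph $H$. Its \textbf{discrepancy} is
\[
\disc(H)=\max_S\Big|\frac1{|E|}\sum_{e\in E}S_e-\frac1{n^t}\sum_{e\in[n]^t}S_e\Big|,
\]
where $S$ ranges over rank-1 sign tensors.
Its second eigenvalue $\lambda_2(H)$ is the spectral norm of the adjacency tensor after $|E|/n^t$ is subtracted from every entry \cite{friedman1995}.
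See \cite{lucca2026,zhou2026} for recent estimates for random hypergraphs.
Combining Theorem~\ref{thm:atomic} with the argument of \cite{heiman2014,harris2023} gives the following (proof in App.~\ref{pf:completion}):

\begin{theorem}\label{thm:completion}
Let $T\in\bigotimes_{i=1}^t\R^n$ have $\urank(T)\le r$, and let $\hat T$ minimize $\|T'\|_\pm$ subject to $T'_e=T_e$ for all $e\in E$. Then
\begin{equation}\label{eq:mse}
\frac1{n^t}\|\hat T-T\|_F^2\le4\,(\pi/2)^{2t}\,\Gamma(r,t)^2\,|T|_\infty^2\,\disc(H).
\end{equation}
Every $H$ satisfies $\disc(H)\le n^{t/2}\lambda_2(H)/|E|$.
If $E$ consists of the walks of length $t-1$ in a $d$-regular graph with second eigenvalue $\lambda$ in absolute value, then $\disc(H)\le(t-1)\lambda/d$.

Conversely, if $3$ divides $n$, there is an $H$ with $\disc(H)\le2(2/3)^t$ on which every estimator has mean squared error at least $2/3$ for some $T$ with $|T|_\infty=1$ and CP-rank at most $t+2$.
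\end{theorem}

The corresponding bounds in \cite[Theorems 2.4 and 2.6]{harris2023} contain the factor $2^tr^{3t-5}$.
For instance, when $r$ is a power of $t$, they require the normalized second eigenvalue to be $t^{-\Omega(t)}$.
By \eqref{eq:mse}, the same estimator succeeds as $t\to\infty$ once this eigenvalue is $2.5^{-t}$, simultaneously for all $r\le\exp(t^{1/400})$.
The converse shows that any guarantee in terms of discrepancy must lose a factor exponential in $t$.
Under random sampling, \eqref{eq:new} can be used as the radius in \cite[Theorem 8]{ghadermarzy2019}, which likewise replaces $r^{3t-5}$ by $(\pi/2)^{2t}\Gamma(r,t)^2$.

\section{Poisson Tensor Regression}

The same improvement carries over to count data.
Suppose that $T$ has entries in $[0,\alpha]$ and that we observe independent counts $X_e\sim\mathrm{Poisson}(T_e)$ for $e\in E$.
We use the convex estimator
\[
\hat T\in\argmin_{\|Z\|_\pm\le R}\ \sum_{e\in E}(X_e-Z_e)^2,\qquad R=\alpha\,(\pi/2)^t\,\Gamma(r,t).
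\]
Its error splits into a noise term and a sampling term (proof in App.~\ref{pf:poisson}):

\begin{theorem}\label{thm:poisson}
If $\urank(T)\le r$, then for every sampling pattern $H$,
\[
\frac1{n^t}\,\E\|\hat T-T\|_F^2\le10R\sqrt{\frac{\alpha nt}{|E|}}+4R^2\disc(H).
\]
\end{theorem}

No lower bound on the Poisson parameters is needed.
The analysis of the maximum likelihood estimator in \cite[Theorem 3.1]{harris2023} involves the rank only through the largest atomic norm in the search space, so \eqref{eq:new} can be substituted there as well.

\section{Conclusion}

We showed that the atomic norm of a bounded low-rank tensor is at most an exponential in the order, with optimal base, times a quasi-polynomial in the rank.
The factor $r^{\Theta(t)}$ in the guarantees for atomic norm minimization is therefore not inherent to the method.

Our results have several limitations.
The exponents in $\Gamma$ are large, and for fixed $t$ and growing $r$ the bound \eqref{eq:old} is better than ours.
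We do not know whether the factor $\exp(Ct^{1-c})$ can be removed from Theorem~\ref{thm:main} for general norms, or whether $C^tr^C$ is a valid bound in terms of the CP-rank.
By the second example in Theorem~\ref{thm:atomic}, the latter would imply that the $t\times t$ determinant has real tensor rank $t^{\Omega(t)}$.
Finally, we do not address the cost of minimizing the atomic norm.

\appendix
\section{Appendix}

\subsection{Notation and definitions}\label{sec:notation}

We write $\otimes$ for the outer product, $*$ for the Hadamard product, and $|\cdot|_p$ for entrywise $\ell_p$ norms.
For a Euclidean vector $v$, the functional $\langle v,\cdot\rangle$ is denoted by $v^*$, and $\dist$ is Euclidean distance.
If $\xi$ is a linear functional on the tensor product of some of the modes of $T$, then $T(\xi)$ is a tensor on the other modes, called a \textbf{contraction} of $T$.
Contraction does not increase the unfolding rank, since the contracted modes can be placed on one side of any split.

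A \textbf{density matrix} is a positive semidefinite matrix of trace $1$.
For a nonzero tensor in a product of Euclidean spaces, the \textbf{marginal} at one factor is the density matrix $BB^*/|B|_2^2$, where $B$ is the unfolding whose rows are indexed by that factor.
A \textbf{random phase vector} has independent entries that are uniform on the unit circle.

We use two standard facts about a normed space of dimension at most $r$.
It has an \textbf{Auerbach basis}, in which the basis vectors and the coordinate functionals all have norm $1$.
By John's theorem, it has a Euclidean norm between $\|\cdot\|$ and $\sqrt r\,\|\cdot\|$.

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Assume $T\ne0$, and replace each $V_i$ by the column space of the mode-$i$ unfolding.
This preserves $\|T\|_\vee$ and can only increase $\|T\|_\wedge$.
Now $\dim V_i\le r$, and we take coordinates in Auerbach bases.

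Let $L=\lfloor\log_2r\rfloor+1$, $h=\lceil h_0L^2t^{1/200}\rceil$, and $s=\lfloor h/L\rfloor$, where $h_0$ is a large absolute constant.
Constants in $O(\cdot)$ are absolute, and we use that $h$ is large without further comment.
Note that $r^s<2^h$ and $sr\le2^h$.
Split the modes into $K\le2tL/h+1$ \textbf{blocks} of at most $s$ modes.
For a block $p$, let $Y_p=\bigotimes_{i\in p}V_i$, so that $\dim Y_p\le2^h$.
Let $U_p\subset Y_p^*$ be the set of products $\bigotimes_{i\in p}x_i$ with all $\|x_i\|\le1$.
It contains the coordinate functionals, and
\begin{equation}\label{eq:auerbach}
|w|_\infty\le\|w\|_\vee\le\|w\|_\wedge\le|w|_1\qquad(w\in Y_p).
\end{equation}
Put $\Lambda=20h$. The theorem reduces to the following statement.

\begin{proposition}\label{prop:key}
Let $T'$ be a tensor on a set $\mathcal B$ of blocks with $\urank(T')\le r$.
For $p\in\mathcal B$, let $b_p\in Y_p^*$ satisfy $|b_p(w)|\le\Lambda^{-2}\|w\|_\wedge$ for all $w$.
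Suppose that $T'((b_p)_p)=1$, and that $|T'((x_p)_p)|\le1$ whenever $x_p\in\{b_p\}\cup U_p$ for all $p$.
Then $|\mathcal B|<h^{84}$.
\end{proposition}

The unfolding of $T$ at a block has a column space of dimension at most $r$.
Expand $T$ in Auerbach bases of these spaces for the norm $\|\cdot\|_\wedge$, and extend the coordinate functionals to $Y_p$ by the Hahn--Banach theorem.
Taking the largest coefficient gives functionals $B_p$ with $|B_p(w)|\le\|w\|_\wedge$ and
\[
\|T\|_\wedge\le r^K|T(B_1,\dots,B_K)|.
\]
Let $b_p=\Lambda^{-2}B_p$, and choose $x_p\in\{b_p\}\cup U_p$ to maximize $|T(x_1,\dots,x_K)|$.
Let $\mathcal B=\{p:x_p=b_p\}$.
Contracting the other blocks with their $x_p$ and normalizing gives a tensor as in Proposition~\ref{prop:key}, so $|\mathcal B|<h^{84}$.
By \eqref{eq:auerbach}, each $b_p$ is a combination of at most $2^h$ coordinate functionals with coefficients of modulus at most $1$. Hence
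\[
\|T\|_\wedge\le(r\Lambda^2)^K|T(x_1,\dots,x_K)|\le(r\Lambda^2)^K\,2^{h^{85}}\,\|T\|_\vee .
\]
Finally, $K\log(r\Lambda^2)=O((t^{0.995}+L)\log2t)$ and $h^{85}=O(L^{170}t^{0.425})$.
Both are $O(t^{0.999}+L^{340})$. \qed

\subsection{Setup for Proposition \ref{prop:key}}\label{pf:setup}

We now write $T$ for $T'$ and argue by contradiction.
After contracting any surplus blocks with their $b_p$, there are exactly $h^{84}$ blocks.
Fix the parameters
\[
k=8h^2,\qquad m=64h^2,\qquad N=h^{10},\qquad \ell=h^{18},\qquad M=h^{78},\qquad\eta=2^{-h^7}.
\]
For a set $A$ of blocks, let $Y_A=\bigotimes_{p\in A}Y_p$ and $b_A=\bigotimes_{p\in A}b_p$.
We use the same subscript convention for other products over blocks.
Let $W_A\subseteq Y_A$ be the space of contractions of $T$ onto $A$.
Then $\dim W_A\le r<2^h$, and $W_{A\cup A'}\subseteq W_A\otimes Y_{A'}$ for disjoint $A,A'$.

Let $X_p=\{b_p\}\cup\Lambda^{-1}U_p$.
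For $Z\in Y_A$, define $\|Z\|$ as the maximum of $|Z((x_p)_p)|$ over $x_p\in X_p$, and write $\|\cdot\|_*$ for the dual norm.
The dual norm is submultiplicative under $\otimes$.
By \eqref{eq:auerbach} and $\Lambda\le2^{h/2}$,
\begin{equation}\label{eq:equiv}
2^{-h|A|}\,|Z|_2\le\|Z\|\le2^{h|A|}\,|Z|_2 .
\end{equation}
For each block, draw independent random phase vectors $f_p,g_p\in Y_p^*$, and let $G_p=(f_p,g_p):Y_p\to\C^2$.

\begin{lemma}\label{lem:ball}
Let $\varphi$ be a multilinear map of $d$ vectors with values in a normed space, and let $\beta$ be the largest norm of one of its coefficients.
At independent random phase vectors, $\|\varphi\|\ge x^d\beta$ with probability at least $1-dx$, for any $x\in(0,1)$.
\end{lemma}

\begin{proof}
Applying a norming functional reduces to the scalar case.
If $\omega$ is a uniform phase and $u,u'\in\C$, then $|u'+\omega u|\ge|u||\sin\vartheta|$ for a uniform angle $\vartheta$.
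This is at least $x|u|$ with probability at least $1-x$.
So each time we substitute one vector, the largest coefficient keeps at least a fraction $x$ of its size with probability at least $1-x$.
\end{proof}

\subsection{Local relations}\label{pf:local}

On two copies of a tensor, let $\Pi_p$ be the orthogonal projection onto the antisymmetric part of $Y_p\otimes Y_p$, and let $\Pi_S=\prod_{p\in S}\Pi_p$.

\begin{definition}\label{def:sep}
Let $J,A$ be disjoint sets of blocks with $|J|=m$ and $|A|=k$. Put
\[
W(J,A)=G_JW_{J\cup A}\subseteq(\C^2)^{\otimes J}\otimes Y_A .
\]
The pair $(J,A)$ is \textbf{separating} if the following holds for all unit vectors $y=\bigotimes_{j\in J}y_j$ and $Z\in Y_A$, in the Euclidean norm:
if $\dist(y\otimes Z,W(J,A))\le\eta^2$, then $|\Pi_S(Z\otimes Z)|_2\le\eta$ for every $S\subset A$ with $|S|=h$.
\end{definition}

\begin{lemma}\label{lem:sep}
For a uniformly random pair $(J,A)$ and random $G_J$, the pair is separating with probability at least $1-2^{1-h}$.
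\end{lemma}

\begin{proof}
Draw further uniform phases $\omega_p,\omega_p'$, and define functionals on $Y_p\otimes Y_p$ by
\[
\delta_p=f_p\otimes g_p-g_p\otimes f_p,\qquad u_p=(\omega_pf_p+\omega_p'g_p)^{\otimes2}.
\]
Let $S$ be an $h$-subset of $A$.
For each $h$-subset $I$ of $J\cup S$, let $\gamma_I=\delta_I\otimes u_{(J\cup S)\setminus I}$.
Call $I$ \emph{redundant} if, on $W_{J\cup S}\otimes W_{J\cup S}$, the functional $\gamma_I$ is a combination of the other $\gamma_{I'}$ with coefficients of modulus at most $1$.
This space has dimension at most $r^2$.
Choose among the restricted $\gamma_I$ a basis of their span with maximal determinant.
By Cramer's rule every $I$ outside this basis is redundant, so at most $r^2$ sets are not.

If $S$ is chosen uniformly in $A$, then given $J\cup S$ and all the phases, it is a uniform $h$-subset of $J\cup S$.
So it fails to be redundant with probability at most $r^2/\binom{m+h}{h}$.
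By Markov's inequality and a union bound, outside an event of probability
\[
2r^2\binom kh\Big/\binom{m+h}h\le2\cdot4^h(k/m)^h=2^{1-h},
\]
the triple $(J,A,G_J)$ is such that every $h$-subset $S\subset A$ is redundant with conditional probability greater than $1/2$.
We show that $(J,A)$ is then separating.

Take $y,Z,S$ as in Definition~\ref{def:sep}, and $w\in W_{J\cup A}$ with $|G_Jw-y\otimes Z|_2\le\eta^2$.
Each $\gamma_I$ factors through $G_J\otimes G_J$ as a functional $\tilde\gamma_I$ of Euclidean norm $2^{O(h^2)}$. Moreover,
\[
\tilde\gamma_S\big((y\otimes Z)^{\otimes2}\big)=\prod_{j\in J}(\omega_jy_{j,1}+\omega_j'y_{j,2})^2\cdot\delta_S(Z\otimes Z).
\]
The last factor is multilinear in the $2h$ vectors $f_p,g_p$ with $p\in S$.
Its coefficients are $2^h$ times the slices of $\Pi_S(Z\otimes Z)$, of which there are at most $2^{2h^2}$.
Apply Lemma~\ref{lem:ball} with $x=1/(2m+4h)$ to this factor and to each of the $m$ linear forms.
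With conditional probability at least $1/2$,
\[
\big|\tilde\gamma_S\big((y\otimes Z)^{\otimes2}\big)\big|_2\ge2^{-h^3}|\Pi_S(Z\otimes Z)|_2 .
\]
Fix an outcome in which this holds and $S$ is redundant.
Any $I\ne S$ meets $J$, and $y_j\otimes y_j$ is symmetric, so $\tilde\gamma_I$ annihilates $(y\otimes Z)^{\otimes2}$.
Evaluate the linear dependence on $w\otimes w$ and replace $G_Jw$ by $y\otimes Z$.
This shows that the left side above is at most $2^{O(h^2)}\eta^2$.
Hence $|\Pi_S(Z\otimes Z)|_2\le\eta$.
\end{proof}

A functional that vanishes on $W(J,A)$ will be called a \textbf{relation} for $A$.

\begin{lemma}\label{lem:local}
Let $(J,A)$ be separating, and let $y=\bigotimes_jy_j$ with $|y|_2=1$.
There is a relation $e$ for $A$ with $|e|_2\le\eta^{-3}$ and $\|b_A-e(y\otimes\cdot\,)\|_*\le1/4$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, it suffices to prove
\[
|Z(b_A)|\le\tfrac14\|Z\|+\eta^{-3}\dist(y\otimes Z,W(J,A))
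\]
for all $Z\in Y_A$ with $|Z|_2=1$.
If the distance exceeds $\eta^2$, this follows from \eqref{eq:equiv}.
Otherwise $|\Pi_S(Z\otimes Z)|_2\le\eta$ for all $h$-subsets $S$.
Also, contracting with $y^*$ shows that $|Z-Z_0|_2\le\eta^2$ for some $Z_0\in W_A$.
In this case we prove $|Z(b_A)|\le\|Z\|/4$.

\emph{Step 1: scaling.}
Let $\epsilon=2^{-h^4}$.
Given density matrices $\rho_p$ on $Y_p$ for $p\in A$, set $R_p=(\rho_p+\epsilon I)^{-1/2}$.
Let $\rho_p'$ be the marginal at $p$ of $R_{A\setminus\{p\}}Z$.
By Brouwer's theorem, we can choose the $\rho_p$ so that $\rho'_p=\rho_p$ for all $p$.
Let $\psi=R_AZ/|R_AZ|_2$.
Here $|R_AZ|_2\ge1/2$, and $R_A$ has operator norm at most $\epsilon^{-k/2}=2^{4h^6}$.
The marginal $\sigma_p$ of $\psi$ at $p$ is proportional to $\rho_p(\rho_p+\epsilon I)^{-1}$.
Let $v_p$ be a top unit eigenvector of $\rho_p$, and let $1-d_p$ be the corresponding eigenvalue of $\sigma_p$.

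Since $\Pi_p$ commutes with $R_p\otimes R_p$, we have $|\Pi_S(\psi\otimes\psi)|_2\le2^{9h^6}\eta$ for $|S|=h$.
The $\Pi_p$ are commuting projections, so
\[
\sum_{p\in A}\Pi_p\preceq(h-1)I+k\sum_{|S|=h}\Pi_S .
\]
The swap identity gives $|\Pi_p(\psi\otimes\psi)|_2^2=(1-\tr\sigma_p^2)/2\ge d_p/2$.
Therefore $\sum_{p\in A}d_p\le2h$.

\emph{Step 2: a contraction that is almost a product over blocks.}
Let $P$ consist of the $2h$ blocks with the smallest $d_p$.
Then $\sum_{p\in P}d_p\le4h^2/k=1/2$, and $d_p\le2h/(k-2h)\le1/3$ for each $p\in P$.
For such $p$, the eigenvalues $\varrho_1\ge\varrho_2\ge\cdots$ of $\rho_p$ satisfy $\sum_{i\ge2}\varrho_i/(\varrho_i+\epsilon)\le1/2$.
Hence $\sum_{i\ge2}\varrho_i\le\epsilon$, and $R_p^{-1}$ is within $\sqrt{2\epsilon}$ of $v_pv_p^*$ in operator norm.

Put $v=\bigotimes_{p\in P}v_p$ and $\psi_0=\psi(v^*)$. Then
\[
|\psi_0|_2^2\ge1-\sum_{p\in P}d_p\ge\tfrac12,\qquad|R_P^{-1}\psi-v\otimes\psi_0|_2\le4h\sqrt\epsilon .
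\]
The tensor $R_P^{-1}\psi$ is obtained from $Z$ by acting only on $A\setminus P$.
Contracting it with $\psi_0^*/|\psi_0|_2^2$ gives a functional $\xi$ on $Y_{A\setminus P}$ with $|\xi|_2\le2^{5h^6}$ and $|Z(\xi)-v|_2\le6h\sqrt\epsilon$.
Consequently,
\begin{equation}\label{eq:near}
|Z_0(\xi)-v|_2\le\epsilon^{1/3},\qquad|\Pi_S(Z\otimes v)|_2\le\epsilon^{1/3}\quad(S\subset P,\ |S|=h).
\end{equation}

\emph{Step 3: half of the $v_p$ are almost rank-1.}
Suppose that $h$ of the $v_p$, $p\in P$, have a single-mode unfolding whose second singular value exceeds $2^{-2h}$.
Placing these $h$ modes on one side gives an unfolding of $v$ with $2^h>r$ singular values above $2^{-2h^2}$.
This contradicts \eqref{eq:near}, since $\urank(Z_0(\xi))\le r$.
So there is an $h$-subset $S\subset P$ that contains no such block.

For $p\in S$, project each mode of $v_p$ onto its top singular vector.
The result is a rank-1 tensor at Euclidean distance at most $\sqrt{sr}\,2^{-2h}$ from $v_p$, and thus at $\ell_1$ distance at most $2^{-h}$.
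Since $\|v_p\|_\vee\ge2^{-h/2}$, \eqref{eq:auerbach} gives $\|v_p\|_\wedge\le2\|v_p\|_\vee$.
Hence $|b_p(v_p)|\le2\Lambda^{-2}\|v_p\|_\vee$, and there is $x_p\in2\Lambda^{-2}U_p$ such that $b_p'=b_p-x_p$ vanishes on $v_p$.

\emph{Step 4: conclusion.}
Apply to $Z\otimes v$ the antisymmetric functionals $b'_p\otimes v_p^*-v_p^*\otimes b'_p$ for $p\in S$.
Apply $b_{A\setminus S}$ to the rest of $Z$, and $v_p^*$ to the remaining factors of $v$.
The result is $Z(b'_S\otimes b_{A\setminus S})$.
By \eqref{eq:near} and \eqref{eq:equiv}, its modulus is at most $2^{O(h^3)}\epsilon^{1/3}\le\|Z\|/10$.
Expanding $b'_S$ and using $\|x_p\|_*\le2/\Lambda$, we obtain
\[
|Z(b_A)|\le\tfrac1{10}\|Z\|+\big((1+2/\Lambda)^h-1\big)\|Z\|\le\tfrac14\|Z\|.\qedhere
\]
\end{proof}

\subsection{Simulating the powers of a coordinate}\label{pf:powers}

A \textbf{chart} on $(\C^2)^{\otimes M}$ is a choice, for each $j\in[M]$, of one of the two coordinate functionals.
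We name the chosen functional $1$, and name $1/M$ times the other one $z_j$.
Functionals on $(\C^2)^{\otimes M}$ then become multilinear polynomials in $z_1,\dots,z_M$.
We write $z^S=\prod_{j\in S}z_j$.

A \textbf{test} consists of a chart, a multilinear polynomial $q$, and multilinear polynomials $a_{j,0},\dots,a_{j,\ell}$ not involving $z_j$, for each $j\in[M]$.
We require the coefficient vectors of $q$ and of each $a_{j,0}$ to have Euclidean norm at most $1$.
One should think of $a_{j,i}$ as a substitute for $z_j^iq$.
For $F\in(\C^2)^{\otimes M}\otimes\mathcal H$, where $\mathcal H$ is any Euclidean space, a test defines the quadratic forms $\mathsf P(F)=|F(q)|_2^2$ and
\begin{align*}
\mathsf Q(F)=4^{-M}|F|_2^2+\frac1M\sum_{j=1}^M\Big[&(100m)^2\,|F(q-a_{j,0})|_2^2
+4^\ell\sum_{i<\ell}|F(z_ja_{j,i}-a_{j,i+1})|_2^2\\
&+\ell^{-2}\sum_{i\le\ell}\big(|F(a_{j,i})|_2^2+|F(z_ja_{j,i})|_2^2\big)\Big].
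\end{align*}

\begin{lemma}\label{lem:test}
Let $F\ne0$. Suppose that for every $D\subseteq[M]$, the unfolding of $F$ whose rows are indexed by the modes in $D$ has rank at most $r$.
Then some test satisfies $\mathsf Q(F)<\mathsf P(F)/(2m)$.
\end{lemma}

\begin{proof}
Choose the chart to maximize $|F(1)|_2$, and scale so that $|F(1)|_2=1$.
Then $|F(z^S)|_2\le M^{-|S|}$ and $|F|_2^2\le2^M$.
For disjoint $D,O\subseteq[M]$ and multilinear $f$ in the variables of $D$, put
\[
|f|_O^2=\sum_{S\subseteq O}|F(fz^S)|_2^2 .
\]
Let $\sigma_1(D,O)\ge\sigma_2(D,O)\ge\cdots$ be the singular values of this seminorm relative to the Euclidean norm of the coefficients.
At most $r$ are nonzero, and they do not decrease when $D$ or $O$ grows.
Also $1\le\sigma_1^2\le(1+M^{-2})^M\le2$.

Let $\kappa=h^{-25}$ and $\tau=4^{-\ell}$.
Start with $D=O=\emptyset$ and the threshold $\theta=1$.
At each stage, let $\mathcal V$ be the span of the singular vectors with $\sigma_i\ge\theta$, and let $d=\dim\mathcal V\ge1$.
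As long as some $j\notin D\cup O$ allows it, make one of the following moves.
\begin{enumerate}
\item If more than $(1+\kappa)d$ of the $\sigma_i(D\cup\{j\},O)$ are at least $\theta\tau$, add $j$ to $D$ and replace $\theta$ by $\theta\tau$.
\item If $|z_jf|_O\ge|f|_O$ on a subspace of $\mathcal V$ of dimension at least $\kappa d$, add $j$ to $O$.
\end{enumerate}
The number $d$ never decreases and stays below $2^h$.
So there are at most $h/\kappa=h^{26}$ moves of the first kind, and $\log_2(1/\theta)\le2h^{44}$ throughout.

The potential $\Omega=\sum_{i\le d}\log_2(2\sigma_i^2/\theta^2)$ never decreases, and $d\le\Omega\le5h^{44}d$.
Since $|f|_{O\cup\{j\}}^2=|f|_O^2+|z_jf|_O^2$, a move of the second kind multiplies the determinant of the form on $\mathcal V$ by at least $2^{\kappa d}$.
It therefore multiplies $\prod_{i\le d}\sigma_i^2$ by at least as much, and raises $\Omega$ by at least $\kappa d\ge\Omega/(5h^{69})$.
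Hence the process stops with $|D\cup O|=O(h^{70})$.

Now fix $j\notin D\cup O$.
As the second move is unavailable, $|z_jf|_O\le|f|_O$ on a subspace $\mathcal V_j\subseteq\mathcal V$ of dimension at least $(1-\kappa)d$.
Consider the sequences $a_0,\dots,a_\ell\in\mathcal V_j$ for which every $z_ja_i-a_{i+1}$ is orthogonal to the singular vectors of $(D\cup\{j\},O)$ with singular value at least $\theta\tau$.
As the first move is unavailable, these sequences form a space of dimension at least
\[
(\ell+1)(1-\kappa)d-\ell(1+\kappa)d\ge(1-3\ell\kappa)d .
\]
On $\mathcal V$ the coefficient norm is at most $|\cdot|_O/\theta$, so each sequence satisfies
\[
|z_ja_i-a_{i+1}|_O\le\tau(|a_i|_O+|a_{i+1}|_O).
\]
It follows that $|a_{i+1}|_O\le\frac{1+\tau}{1-\tau}|a_i|_O$. Hence
\begin{equation}\label{eq:chain}
|z_ja_i|_O\le|a_i|_O\le2|a_0|_O,\qquad|z_ja_i-a_{i+1}|_O\le4\tau|a_0|_O .
\end{equation}
In particular, $a_0$ determines the sequence.
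So the possible $a_0$ form a subspace $\mathcal V'_j\subseteq\mathcal V$ of codimension at most $3h^{-7}d$.

Take $q\in\mathcal V$ with $|q|_O=\theta$.
For $j\notin D\cup O$, let $a_{j,0}$ be the projection of $q$ onto $\mathcal V'_j$ that is orthogonal for $|\cdot|_O$, and let $(a_{j,i})_i$ be the sequence that it starts.
For $j\in D\cup O$, let all $a_{j,i}=0$.
The coefficient norms of $q$ and the $a_{j,0}$ are at most $1$.
Averaging over the sphere $|q|_O=\theta$, we can choose $q$ so that
\[
\frac1M\sum_j|q-a_{j,0}|_O^2\le\Big(3h^{-7}+\frac{|D\cup O|}M\Big)\theta^2=O(h^{-7})\,\theta^2 .
\]
For each $S\subseteq O$, multiplying all these polynomials by $z^S$ gives a test, with forms $\mathsf P_S,\mathsf Q_S$.
We have $\sum_S\mathsf P_S(F)=\theta^2$, while \eqref{eq:chain} gives
\[
\sum_S\mathsf Q_S(F)\le2^{|O|-M}+O\big(m^2h^{-7}+\ell\,4^{-\ell}+\ell^{-1}\big)\theta^2=O(h^{-3})\,\theta^2<\frac{\theta^2}{2m}.
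\]
So one of these tests has the required property.
\end{proof}

We will need tests on $m$ disjoint sets of blocks at once.
We cannot choose them one after another, since a later test may amplify the errors of an earlier one.
The next lemma chooses them simultaneously.

\begin{lemma}\label{lem:fixed}
Let $\Psi\ne0$ be a tensor in a product $\mathcal H_1\otimes\cdots\otimes\mathcal H_m\otimes\mathcal H_0$ of Euclidean spaces.
For operators $K_i$ on $\mathcal H_i$, write $[K_1,\dots,K_m]=\langle\Psi,(K_1\otimes\cdots\otimes K_m\otimes I)\Psi\rangle$.
For $i\in[m]$, let $\mathcal D_i$ be the set of density matrices whose range lies in the column space of the unfolding of $\Psi$ at $\mathcal H_i$.
Let $\mathcal S_i$ be a set of pairs of operators $\mathsf P\succeq0$, $\mathsf Q\succ0$ on $\mathcal H_i$.
Suppose that every $\rho\in\mathcal D_i$ satisfies $\tr(\mathsf Q\rho)<\tr(\mathsf P\rho)/(2m)$ for some pair in $\mathcal S_i$.
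Then there are $(\mathsf P_i,\mathsf Q_i)\in\mathcal S_i$ with
\[
[\mathsf P_1+\mathsf Q_1,\dots,\mathsf P_m+\mathsf Q_m]\le2\,[\mathsf P_1,\dots,\mathsf P_m].
\]
\end{lemma}

\begin{proof}
The set $\mathcal D_i$ is compact and convex.
A finite partition of unity gives a continuous map $\rho\mapsto(\mathsf P_i(\rho),\mathsf Q_i(\rho))$ into the convex hull of $\mathcal S_i$ that satisfies the trace inequality at each $\rho$.
Given $(\rho_i)\in\prod_i\mathcal D_i$, let $K_i=\mathsf P_i(\rho_i)+\mathsf Q_i(\rho_i)\succ0$.
Let $\rho_i'\in\mathcal D_i$ be the marginal at $\mathcal H_i$ of $(\bigotimes_{j\ne i}K_j^{1/2})\Psi$.

By Brouwer's theorem there is a point with $\rho'_i=\rho_i$ for all $i$.
At this point, replacing one $K_i$ by $\mathsf Q_i$ multiplies $[K_1,\dots,K_m]$ by at most $1/(2m)$. Since
\[
\bigotimes_iK_i\preceq\bigotimes_i\mathsf P_i+\sum_iK_1\otimes\cdots\otimes\mathsf Q_i\otimes\cdots\otimes K_m,
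\]
the conclusion holds for these pairs in the convex hulls.
Both of its sides are linear in each pair separately, so it also holds for some pairs in the $\mathcal S_i$ themselves.
\end{proof}

\subsection{An integral formula}\label{pf:integral}

\begin{lemma}\label{lem:integral}
Fix $z\in\C^m$.
For $\nu$ in a finite set, let $\beta_\nu\in\C$, let $c_{\nu1},\dots,c_{\nu m}$ be smooth functions on $\C^m$, and put
$s_\nu(\zeta)=\beta_\nu-\sum_j(\zeta_j-z_j)c_{\nu j}(\zeta)$.
If at least $m+1$ of the $s_\nu$ have compact support, then, with Lebesgue measure $dV$,
\begin{equation}\label{eq:integral}
\prod_\nu\beta_\nu=\pi^{-m}\int_{\C^m}\ \sum_{\nu_1,\dots,\nu_m\ \mathrm{distinct}}\det\Big(\frac{\partial c_{\nu_jj}}{\partial\bar\zeta_i}\Big)_{i,j\le m}\prod_{\nu\notin\{\nu_1,\dots,\nu_m\}}s_\nu\ dV(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j\le m$, consider the compactly supported form
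\[
\omega_j=\sum_{\nu_1,\dots,\nu_j\ \mathrm{distinct}}\bar\partial c_{\nu_jj}\wedge\cdots\wedge\bar\partial c_{\nu_11}\prod_{\nu\notin\{\nu_1,\dots,\nu_j\}}s_\nu .
\]
Let $I_j$ be the integral of its coefficient of $d\bar\zeta_j\wedge\cdots\wedge d\bar\zeta_1$ over the slice $\{\zeta_i=z_i\text{ for all }i>j\}$.
Then $I_0=\prod_\nu\beta_\nu$, and $I_m$ is the integral in \eqref{eq:integral}.

Compute $\bar\partial\omega_{j-1}$ on this slice using $\bar\partial s_\nu=-\sum_i(\zeta_i-z_i)\bar\partial c_{\nu i}$.
The terms with $i>j$ vanish, and those with $i<j$ cancel when $\nu$ and $\nu_i$ are exchanged.
Hence $\bar\partial\omega_{j-1}=-(\zeta_j-z_j)\omega_j$ on the slice.
Integrating over $\zeta_1,\dots,\zeta_{j-1}$ removes the derivatives in those variables.
The Cauchy--Pompeiu formula in $\zeta_j$ then gives $I_{j-1}=I_j/\pi$.
\end{proof}

By multilinearity, the lemma also holds when $\beta_\nu$ and the $c_{\nu j}$ take values in a vector space depending on $\nu$, with tensor products in place of products.

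\subsection{Proof of Proposition \ref{prop:key}}\label{pf:prop}

\emph{Step 1: arranging the blocks.}
Order the blocks uniformly at random.
Split the first $mM$ into \emph{reservoirs} $C_1,\dots,C_m$ of $M$ blocks each.
Let $\mathcal C$ be their union and $\mathcal R$ the set of other blocks.
From $\mathcal R$, form at least $h^{82}/9$ disjoint \emph{groups} of $k$ consecutive blocks.
Let $J=\{j_1,\dots,j_m\}$, with the $j_i\in C_i$ independent and uniform.

Since $T(b_{\mathcal C}\otimes b_{\mathcal R})=1$, some entry of $T(b_{\mathcal R})$ has modulus at least $2^{-hmM}$.
By Lemma~\ref{lem:ball} with $x=1/(2mM)$, Lemma~\ref{lem:sep}, and Markov's inequality, we can fix the ordering and $G_{\mathcal C}$ so that:
\begin{itemize}
\item $|T(f_{\mathcal C}\otimes b_{\mathcal R})|\ge2^{-2hmM}$;
\item with probability at least $0.9$ over $J$, the pair $(J,A)$ is separating for at least half of the groups $A$.
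\end{itemize}

\emph{Step 2: choosing the tests.}
Let $\mathcal H_i=(\C^2)^{\otimes C_i}$.
Let $\mathcal H_0=W_{\mathcal R}$, with a Euclidean norm satisfying $\|\cdot\|\le|\cdot|_0\le\sqrt r\,\|\cdot\|$.
Put $\Psi=G_{\mathcal C}T$, which has Euclidean norm at least $2^{-2hmM}$.

For $\rho\in\mathcal D_i$, regard $F=\rho^{1/2}$ as an element of $\mathcal H_i\otimes\mathcal H_i$.
For $D\subseteq C_i$, its unfolding at $D$ has columns in $G_DW_D$, so Lemma~\ref{lem:test} applies to $F$.
The forms of a test can be written as $\tr(\mathsf PFF^*)$ and $\tr(\mathsf QFF^*)$ with operators $\mathsf P\succeq0$ and $\mathsf Q\succ0$.
Lemma~\ref{lem:fixed} therefore gives a test $(q^i,a^i_{j,u})$ on each reservoir $C_i$ such that
\begin{equation}\label{eq:joint}
[\mathsf P_1+\mathsf Q_1,\dots,\mathsf P_m+\mathsf Q_m]\le2\mu^2,\qquad\mu:=|\Psi(q^1,\dots,q^m)|_0 .
\end{equation}
Since $\mathsf Q_i\succeq4^{-M}I$, we have $\mu\ge2^{-3hmM}$.

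From now on, write $z_i$ for the variable of the block $j_i$, and $a^i_u$ for $a^i_{j_i,u}$.
Assign to the random polynomials
\[
q^i,\qquad q^i-a^i_0,\qquad a^i_u,\qquad z_ia^i_u,\qquad z_ia^i_u-a^i_{u+1}
\]
the weights $1$, $1/(100m)$, $\ell$, $\ell$, $2^{-\ell}$, respectively.
If $\xi_i$ is one of them and has weight $w_i$, then $\E|F(\xi_i)|_2^2\le w_i^2(\mathsf P_i+\mathsf Q_i)(F)$ for all $F$.
By the independence of the $j_i$ and \eqref{eq:joint},
\begin{equation}\label{eq:weights}
\big(\E|\Psi(\xi_1,\dots,\xi_m)|_0^2\big)^{1/2}\le\sqrt2\,\mu\,w_1\cdots w_m .
\end{equation}

For $\alpha\in\{0,\dots,\ell\}^m$, let $\Phi_\alpha=\Psi(a^1_{\alpha_1},\dots,a^m_{\alpha_m})$.
For $S\subseteq[m]$, define $\Phi_{\alpha,S}$ in the same way, with the $i$-th argument multiplied by $z_i$ for each $i\in S$.
Expanding $a^i_0=q^i-(q^i-a^i_0)$ in \eqref{eq:weights} shows that $\Phi_0-\Psi(q^1,\dots,q^m)$ has root mean square norm at most $\sqrt2(e^{0.01}-1)\mu$.
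Similarly, $\Phi_\alpha$ has root mean square norm at most $\sqrt2\,\ell^m\mu$.
If $\max_i\alpha_i<\ell$, changing one argument at a time gives the bound $\sqrt2\,m\,\ell^m2^{-\ell}\mu$ for $\Phi_{\alpha+1_S}-\Phi_{\alpha,S}$.

There are only $2^{O(h^2\log h)}$ pairs $(\alpha,S)$.
By Chebyshev's inequality and a union bound, we can fix $J$ so that half of the groups are separating and
\begin{equation}\label{eq:Phi}
|\Phi_0|_0\ge\mu/2,\qquad|\Phi_\alpha|_0\le2^{h^3}\mu,\qquad|\Phi_{\alpha+1_S}-\Phi_{\alpha,S}|_0\le2^{h^3-\ell}\mu\quad(\max_i\alpha_i<\ell).
\end{equation}

\emph{Step 3: most $b_p$ are still maximizers.}
Choose $x\in\prod_{p\in\mathcal R}X_p$ with $|\Phi_0(x)|=\|\Phi_0\|$.
Then $|\Phi_0(x)|\ge2^{-h}\mu\ge2^{-4hmM}$.
By the norm requirement on tests, $\Phi_0=T(\xi)$ for a functional $\xi$ on $Y_{\mathcal C}$ with $|\xi|_1\le2^{2hmM}$.
The hypothesis on $T$ therefore gives
\[
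|\Phi_0(x)|\le2^{2hmM}\Lambda^{-\#\{p\,:\,x_p\ne b_p\}} .
\]
So $x_p=b_p$ for all but $6hmM=O(h^{81})$ blocks.
At least $h^{82}/18$ groups are separating, so we can choose $N$ separating groups $A_1,\dots,A_N$ on all of whose blocks $x_p=b_p$.

Divide $\Phi_\alpha$ and $\Phi_{\alpha,S}$ by $\Phi_0(x)$, and contract all blocks outside these groups with their $x_p$.
Call the results $\phi_\alpha$ and $\phi_{\alpha,S}$, and put $b=\bigotimes_\nu b_{A_\nu}$. By \eqref{eq:Phi},
\begin{equation}\label{eq:phi}
\phi_0(b)=1,\qquad\|\phi_\alpha\|\le2^{h^4},\qquad\|\phi_{\alpha+1_S}-\phi_{\alpha,S}\|\le2^{h^4-\ell}\quad(\max_i\alpha_i<\ell).
\end{equation}

\emph{Step 4: a functional that nearly annihilates all multiples of relations.}
Let $f(z)=\sum_\alpha f_\alpha z^\alpha$ be holomorphic near the polydisc $\Delta=\{z:\max_i|z_i|\le2\}$, with values in $\bigotimes_\nu Y_{A_\nu}^*$.
Put $\|f\|_\Delta=\max_\Delta\|f\|_*$, and define
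\[
\phi(f)=\sum_{\alpha\in\{0,\dots,\ell\}^m}\phi_\alpha(f_\alpha).
\]
Cauchy's estimate gives $\|f_\alpha\|_*\le2^{-|\alpha|}\|f\|_\Delta$. Hence
\begin{equation}\label{eq:bounded}
\phi(b)=1,\qquad|\phi(f)|\le2^{2h^4}\|f\|_\Delta .
\end{equation}

In the charts, a relation for $A_\nu$ is a multilinear polynomial $e(z)=\sum_Se_Sz^S$ with $e_S\in Y_{A_\nu}^*$.
Write $\|e\|_1=\sum_S\|e_S\|_*$.
Because $a^i_u$ does not involve $z_i$, the $\phi_{\alpha,S}$ for a fixed $\alpha$ are obtained by applying $z^S\circ G_J$ to a single contraction of $T$.
Thus $\sum_S\phi_{\alpha,S}(e_S)=0$.

Let $f$ now take values in the product of the other $Y_{A_{\nu'}}^*$.
In the sum $\phi(e\otimes f)=\sum_\alpha\sum_S\phi_{\alpha+1_S}(e_S\otimes f_\alpha)$, we set $\phi_{\alpha+1_S}=0$ when the index is out of range.
For $\max_i\alpha_i<\ell$, use the identity above and the last bound in \eqref{eq:phi}.
For the remaining $\alpha$, use $\sum2^{-|\alpha|}\le m2^{m-\ell}$. This yields
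\begin{equation}\label{eq:null}
|\phi(e\otimes f)|\le2^{2h^4-\ell}\,\|e\|_1\,\|f\|_\Delta .
\end{equation}

\emph{Step 5: gluing the local relations.}
For $\zeta\in\C^m$, let $y_i\in\C^2$ be the vector on which the functionals $1$ and $z_i$ take the values $1$ and $\zeta_i$.
It has norm at least $1$.
Apply Lemma~\ref{lem:local} to the normalized product of the $y_i$, and rescale.
For each $\nu$, this gives a relation $e$ for $A_\nu$ with
\[
\|e\|_1\le(2M)^m2^{hk}\eta^{-3}\le\eta^{-4},\qquad\|b_{A_\nu}-e(\zeta)\|_*\le1/4 .
\]
On the ball $|\zeta|_2\le6\sqrt m$, such a polynomial is $2^{h^3}\eta^{-4}$-Lipschitz.
Take a grid of cubes of side $\eta^5$ in $\C^m$, assign to each cube the relation for its center, and mollify this assignment at scale $\eta^5$.
We obtain relations $e_\nu(\zeta,\cdot)$ that depend smoothly on $\zeta$.
They have $\|\cdot\|_1$-norm at most $\eta^{-4}$, their first derivatives in $\zeta$ have $\|\cdot\|_1$-norm at most $\eta^{-10}$, and
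\[
\|b_{A_\nu}-e_\nu(\zeta,\zeta)\|_*\le1/2\qquad(|\zeta|_2\le5\sqrt m).
\]
Changing one variable at a time, write $e_\nu(\zeta,\zeta)-e_\nu(\zeta,z)=\sum_j(\zeta_j-z_j)c_{\nu j}(\zeta,z)$, with $c_{\nu j}$ polynomial in $z$.
With $\beta_\nu=b_{A_\nu}$, the functions in Lemma~\ref{lem:integral} are
\begin{equation}\label{eq:split}
s_\nu=\big(b_{A_\nu}-e_\nu(\zeta,\zeta)\big)+e_\nu(\zeta,z)\qquad(1\le\nu\le N).
\end{equation}

Let $\chi:\C^m\to[0,1]$ be smooth with $|\nabla\chi|_2\le2$, equal to $1$ for $|\zeta|_2\le4\sqrt m$ and to $0$ for $|\zeta|_2\ge5\sqrt m$.
Add $m+1$ scalar indices $\nu$ with
\[
\beta_\nu=1,\qquad c_{\nu j}=\frac{(1-\chi(\zeta))\,\bar\zeta_j}{\sum_i\bar\zeta_i(\zeta_i-z_i)},\qquad\text{so that}\quad s_\nu=\chi(\zeta).
\]
These $c_{\nu j}$ are smooth in $\zeta$ and holomorphic in $z$ near $\Delta$.

Now \eqref{eq:integral} expresses the constant function $b$ as an integral, over the ball $|\zeta|_2\le5\sqrt m$, of holomorphic functions of $z$.
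The ball has volume at most $2^{h^3}$, and the integrand is a signed sum of at most $m!\,(N+m+1)^m\le2^{h^3}$ products.
Each product contains $m$ derivatives of the $c_{\nu j}$, which together have $\|\cdot\|_\Delta$-norm at most $\eta^{-11m}=2^{O(h^9)}$.
It also contains between $N-m$ and $N$ factors \eqref{eq:split}, and its other factors are $\chi$.

Expand the factors \eqref{eq:split} and apply $\phi$.
The term that takes the first summand from every factor has norm at most $2^{O(h^9)}2^{-(N-m)}$, and we bound it by \eqref{eq:bounded}.
Each of the other terms, of which there are fewer than $2^N$, has the form $e\otimes f$ with $e$ a relation and $\|e\|_1\|f\|_\Delta\le2^{O(h^9)}\eta^{-5N}=2^{O(h^{17})}$.
We bound these by \eqref{eq:null}. Altogether,
\[
1=\phi(b)\le2^{O(h^9)-h^{10}}+2^{O(h^{17})-h^{18}}<1,
\]
a contradiction. This proves Proposition~\ref{prop:key} and Theorem~\ref{thm:main}. \qed

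\subsection{Proof of Theorem \ref{thm:atomic}}\label{pf:atomic}

Take $V_i=\C^{n_i}$ with the $\ell_\infty$ norm, so that $\|T\|_\vee=|T|_\infty$.
The unit ball of $V_i$ is the convex hull of the vectors with entries of modulus $1$.
For a uniform angle $\varphi$,
\[
e^{\mathrm i\theta}=\frac\pi2\,\E\big[e^{\mathrm i\varphi}\operatorname{sign}\cos(\theta-\varphi)\big].
\]
So every vector in the unit ball is a complex combination of sign vectors with total weight at most $\pi/2$.
Substitute these combinations into an optimal decomposition for $\|T\|_\wedge$ and take real parts.
This gives $\|T\|_\pm\le(\pi/2)^t\|T\|_\wedge$, and \eqref{eq:new} follows from Theorem~\ref{thm:main}.

For the examples we use $\|T\|_F^2\le\|T\|_\pm\max_S|\langle T,S\rangle|$, where $S$ ranges over rank-1 sign tensors.
The first is a discrete form of \.Zukowski's Bell inequality \cite{zukowski1993}.
Let $\theta_j=2\pi j/n$ and $T_1(x)=\cos(\theta_{x_1}+\cdots+\theta_{x_t})$ for $x\in[n]^t$.
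The addition formula shows that $\urank(T_1)\le2$.
Also, $T_1$ is the real part of the value at $u=\mathrm i$ of $\prod_j(\cos\theta_{x_j}+u\sin\theta_{x_j})$.
Interpolating this polynomial at $t+1$ real values of $u$ shows that the CP-rank is at most $t+1$.
For $n\ge3$ we have $\|T_1\|_F^2=n^t/2$, while
\[
n^{-t}|\langle T_1,S\rangle|\le\Big(\max_\varphi\frac1n\sum_{j=1}^n|\cos(\theta_j-\varphi)|\Big)^t\longrightarrow(2/\pi)^t\qquad(n\to\infty).
\]
So the first claim holds for large $n$.

For $x\in[t]^t$, let $T_2(x)$ be the sign of $x$ if $x$ is a permutation, and $0$ otherwise.
By Laplace expansion, an unfolding with $j$ modes on one side has rank at most $\binom tj\le2^t$.
We have $\|T_2\|_F^2=t!\ge(t/e)^t$.
Finally, $\langle T_2,S\rangle$ is the determinant of a sign matrix, so its modulus is at most $t^{t/2}$ by Hadamard's inequality. \qed

\subsection{Proof of Theorem \ref{thm:completion}}\label{pf:completion}

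Rank-1 sign tensors are closed under Hadamard products, so $\|Z*Z\|_\pm\le\|Z\|_\pm^2$.
Hence every real tensor $Z$ satisfies
\begin{equation}\label{eq:mix}
\frac1{n^t}\|Z\|_F^2\le\frac1{|E|}\sum_{e\in E}Z_e^2+\disc(H)\,\|Z\|_\pm^2 .
\end{equation}
The tensor $Z=\hat T-T$ vanishes on $E$ and has $\|Z\|_\pm\le2\|T\|_\pm$.
So \eqref{eq:mse} follows from \eqref{eq:new}.

The first bound on $\disc(H)$ holds because a sign vector has Euclidean norm $\sqrt n$.
For walks, the mean of $S$ over $E$ is $u^\top D_1BD_2\cdots BD_tu$.
Here $u$ is the constant unit vector, $B$ is the transition matrix of the graph, and the $D_i$ are diagonal sign matrices.
Replacing one copy of $B$ by $uu^\top$ changes this by at most $\lambda/d$.
Replacing all $t-1$ copies gives the mean over $[n]^t$.

For the converse, let $E=\{x:x_1+\cdots+x_t\equiv0\bmod3\}$.
Its indicator function is $\frac13+\frac23\cos(\frac{2\pi}3\sum_jx_j)$.
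Every sign vector $\sigma$ satisfies $|\frac1n\sum_j\sigma_je^{2\pi\mathrm ij/3}|\le2/3$, so $\disc(H)\le2(2/3)^t$.
The indicator $T$ of the complement of $E$ has CP-rank at most $t+2$, by the interpolation in App.~\ref{pf:atomic}, and has mean square $2/3$.
Both $T$ and $-T$ vanish on $E$, so any estimator has mean squared error at least $2/3$ for one of them. \qed

\subsection{Proof of Theorem \ref{thm:poisson}}\label{pf:poisson}

By Theorem~\ref{thm:atomic}, $T$ is feasible.
Let $Z=\hat T-T$ and $\xi_e=X_e-T_e$.
Then $\|Z\|_\pm\le2R$, and the optimality of $\hat T$ gives
\[
\sum_{e\in E}Z_e^2\le2\sum_{e\in E}\xi_eZ_e\le4R\max_S\sum_{e\in E}\xi_eS_e .
\]
There are at most $2^{nt}$ rank-1 sign tensors, and $\E\xi_e^2\le\alpha$.
Symmetrization and the sub-Gaussian maximal inequality give
\[
\E\max_S\sum_{e\in E}\xi_eS_e\le2\sqrt{2nt\log2}\ \E|\xi|_2\le2.5\sqrt{\alpha nt|E|}.
\]
Substituting into \eqref{eq:mix} completes the proof. \qed

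\begin{thebibliography}{99}

\bibitem{andersson2003}
M.~Andersson. Integral representation with weights I. \emph{Math. Ann.} 326, 2003.

\bibitem{berndtsson1982}
B.~Berndtsson and M.~Andersson. Henkin--Ramirez formulas with weight factors. \emph{Ann. Inst. Fourier} 32, 1982.

\bibitem{briancon1974}
J.~Brian\c con and H.~Skoda. Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\C^n$. \emph{C. R. Acad. Sci. Paris S\'er. A} 278, 1974.

\bibitem{burgisser2018}
P.~B\"urgisser, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. \emph{ITCS}, 2018.

\bibitem{eakin1976}
P.~Eakin and A.~Sathaye. Prestable ideals. \emph{J. Algebra} 41, 1976.

\bibitem{friedman1995}
J.~Friedman and A.~Wigderson. On the second eigenvalue of hypergraphs. \emph{Combinatorica} 15, 1995.

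\bibitem{ghadermarzy2019}
N.~Ghadermarzy, Y.~Plan, and \"O.~Yilmaz. Near-optimal sample complexity for convex tensor completion. \emph{Inf. Inference} 8, 2019.

\bibitem{harris2023}
K.~D. Harris, O.~L\'opez, A.~Read, and Y.~Zhu. Spectral gap-based deterministic tensor completion. arXiv:2306.06262, 2023.

\bibitem{harris2021}
K.~D. Harris and Y.~Zhu. Deterministic tensor completion with hypergraph expanders. \emph{SIAM J. Math. Data Sci.} 3, 2021.

\bibitem{harrow2013}
A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60, 2013.

\bibitem{heiman2014}
E.~Heiman, G.~Schechtman, and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45, 2014.

\bibitem{lopez2024}
O.~L\'opez, R.~Lehoucq, C.~Llosa-Vite, A.~Prasadan, and D.~M. Dunlavy. The average spectrum norm and near-optimal tensor completion. arXiv:2404.10085, 2024.

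\bibitem{lucca2026}
K.~Lucca and L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.

\bibitem{luo2026}
H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.

\bibitem{nash1951}
J.~Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.

\bibitem{zhou2026}
Z.~Zhou and Y.~Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520, 2026.

\bibitem{zukowski1993}
M.~\.Zukowski. Bell theorem involving all settings of measuring apparatus. \emph{Phys. Lett. A} 177, 1993.

\end{thebibliography}

\end{document}
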